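# A short complexity proof for a safeguarded large-neighborhood infeasible predictor-corrector algorithm for $P_*(\kappa)$-horizontal linear complementarity problems over Cartesian products of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $O\big((1+4\kappa)^3r^{3/2}\sqrt l\,\log\varepsilon^{-1}\big)$ iteration bound stated by Asadi, Mansouri, Darvay, Zangiabadi and Mahdavi-Amiri for their infeasible predictor-corrector algorithm. Here $r$ is the rank, and $l$ bounds the condition number attached to the scaling, which may be any member of the commutative class. As in their work, the starting point is a multiple of the identity that dominates a solution up to a constant factor. A two-dimensional example shows that the corrector of the original algorithm may have no admissible step. We therefore add a safeguard, needed only in that event, and prove that the resulting algorithm is well defined and obeys the bound. The iterations that do not use the safeguard, and hence all iterations of the original algorithm, number only $O\big((1+4\kappa)^{3/2}r\,l^{1/4}\log\varepsilon^{-1}\big)$.

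**Keywords:** horizontal linear complementarity problem, infeasible interior-point method, large neighborhood, Euclidean Jordan algebra, iteration complexity.

## 1 Introduction

Schmieta and Alizadeh [2] analyzed interior-point methods over symmetric cones for the commutative class of search directions, and Rangarajan [3] treated infeasible starting points in that setting. Ai and Zhang [4] introduced a large neighborhood of the central path, together with a splitting of the Newton direction into two parts with separate step lengths. Liu et al. [5] carried these ideas over to symmetric cone programming, and Yang et al. [6] used them in an infeasible predictor-corrector method. For $P_*(\kappa)$ problems over the nonnegative orthant, infeasible methods were studied by Potra and Sheng [7] and recently by Lee and Yun [8].

Asadi et al. [1] proposed a large-neighborhood predictor-corrector algorithm for the $P_*(\kappa)$-horizontal linear complementarity problem over a Cartesian product of symmetric cones (the Cartesian $P_*(\kappa)$-SCHLCP). Their main result, Theorem 6.1, is the bound $O\big((1+4\kappa)^3r^{3/2}\sqrt l\log\varepsilon^{-1}\big)$ for a sufficiently large starting point. Its derivation takes twenty-one lemmas, several of them quoted from other papers. All our references to [1] concern the report version.

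One point in that result needs repair. The corrector is analyzed in [1] at points of a neighborhood $N(\tau,\beta)$, but it is applied at points of the larger set $N(\tau,2\beta)$. Example 3.1 below shows that it may then have no admissible step, so the original algorithm does not always reach the required precision. When this happens, we discard the predictor step and apply the corrector at the preceding iterate. Every step that the original algorithm can take is left as it is. With this safeguard we prove the full bound, for the same problems, scalings and parameters. For runs of the original algorithm we obtain a smaller bound.

Our proof consists of five short lemmas and quotes only basic facts on Euclidean Jordan algebras (EJAs). Three observations shorten it.

1. A corrector step that follows a predictor step needs no estimate. Its acceptance tests already give what the next iteration requires.
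2. Along the ray $\alpha_2=(1+\sqrt r)\alpha_1$, the corrector solves the Newton system of the predictor with a different right-hand side. One estimate covers both steps, and it needs no slack sequence and no least-norm subproblem.
3. Membership in the neighborhood follows from a single cone inequality, which can be read off from the Newton equation.

The individual tools are known. A ratio $\alpha_2/\alpha_1$ of order $\sqrt r$ goes back to [4], and merging the two directions with such a weight is a familiar device in the work that followed it. The map $T$ in Lemma 3.1 is the doubly stochastic map of Gowda [9, Theorem 4.2]. Lemma 3.2 is the inequality of Kojima et al. [10, Lemma 3.4]. Lemma 4.1 combines the standard comparison with a solution, as in [7] and [8, Lemmas 4.4 and 4.6], with an estimate of Rangarajan [3, Lemma 4.1]. We prove each of these in the form in which it is used.

Section 2 lists the facts on EJAs. Section 3 describes the problem, the neighborhood and the algorithm. Sections 4 and 5 provide admissible step lengths for the corrector and the predictor. Section 6 counts the iterations, for infeasible and for feasible starting points, and Section 7 concludes.

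## 2 EJAs and Symmetric Cones

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$ be a product of EJAs, with rank $r$, identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm $\|\cdot\|$, and we write $x\succeq y$ for $x-y\in\mathcal K$. If $y=\sum_i\xi_ic_i$ is a spectral decomposition, then $y^+=\sum_i\max\{\xi_i,0\}c_i$ and $y^-=y-y^+$. Finally, $L_yz=y\circ z$ and $Q_y=2L_y^2-L_{y^2}$.

We need the following standard facts [2, 11].

**(F1)** The cone $\mathcal K$ is self-dual. The operators $L_y$ and $Q_y$ are self-adjoint and act on each factor $\mathcal J_\nu$ separately.

**(F2)** A Jordan frame $c_1,\dots,c_r$ determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $\mathcal J_{ii}=\mathbb Rc_i$. If $y=\sum_i\xi_ic_i$, then $L_y$ and $Q_y$ act on $\mathcal J_{ij}$ as multiplication by $(\xi_i+\xi_j)/2$ and by $\xi_i\xi_j$, respectively [11, Theorem IV.2.1].

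**(F3)** If $p$ is invertible, then $Q_p$ maps each of $\mathcal K$ and $\operatorname{int}\mathcal K$ onto itself [11, Proposition III.2.2]. For $x,s\in\operatorname{int}\mathcal K$, the eigenvalues of $Q_{x^{1/2}}s$ do not change when $(x,s)$ is replaced by $(Q_px,Q_p^{-1}s)$ [2, Proposition 21].

The spectral decomposition and (F2) give
$$|\operatorname{tr}y|\le\sqrt r\,\|y\|,\qquad y\preceq\|y\|e,\qquad \|y\circ z\|\le\|y\|\,\|z\|,$$
as well as $\|y\|\le\operatorname{tr}y$ for $y\in\mathcal K$.

## 3 The Cartesian $P_*(\kappa)$-SCHLCP and the Safeguarded Algorithm

Given linear operators $\mathcal M,\mathcal N$ on $\mathcal J$ and $b\in\mathcal J$, the problem asks for $x,s$ with
$$\mathcal Mx+\mathcal Ns=b,\qquad x\circ s=0,\qquad x,s\in\mathcal K. \tag{1}$$
We assume throughout the Cartesian $P_*(\kappa)$ property, with $\kappa\ge0$: if $\mathcal Mu+\mathcal Nv=0$, then
$$\langle u,v\rangle\ge-4\kappa\sum_{\nu=1}^m\max\big\{\langle u^{(\nu)},v^{(\nu)}\rangle,0\big\}. \tag{2}$$

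### 3.1 The large neighborhood

Fix $0<\tau\le\frac18$ and $0<\beta\le\frac12$. For a pair $(x,s)$ let $\mu=\langle x,s\rangle/r$, and define
$$N(\tau,\gamma)=\big\{(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ \|(\tau\mu e-Q_{x^{1/2}}s)^+\|\le\gamma\tau\mu\big\}.$$
By (F1) and (F3), both $\mu$ and $N(\tau,\gamma)$ are invariant under the scaling $(x,s)\mapsto(Q_px,Q_p^{-1}s)$.

**Lemma 3.1.** *Let $0<\gamma<1$, and consider a line segment in $\mathcal J\times\mathcal J$ that starts in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$. Suppose that at each of its points $(x,s)$ we have $\mu>0$ and, for some $z\in\mathcal J$,*
$$x\circ s\succeq\tau\mu e-z,\qquad\|z\|\le\gamma\tau\mu. \tag{3}$$
*Then the segment lies in $N(\tau,\gamma)$.*

*Proof.* By (3), $x\circ s\succeq(1-\gamma)\tau\mu e$. If $x$ had a zero eigenvalue, the corresponding idempotent $c$ would give $\langle x\circ s,c\rangle=\langle s,x\circ c\rangle=0$, which is impossible. The same applies to $s$. By continuity, $x$ and $s$ stay in $\operatorname{int}\mathcal K$.

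Write $x=\sum_i\xi_ic_i$ and put $T=Q_{x^{1/2}}L_x^{-1}$. On $\mathcal J_{ij}$, the map $T$ is multiplication by
$$\frac{2\sqrt{\xi_i\xi_j}}{\xi_i+\xi_j}=2\int_0^\infty\sqrt{\xi_i\xi_j}\,\exp\big(-t(\xi_i+\xi_j)\big)\,dt .$$
The left-hand side shows that $Te=e$ and $\|Tz\|\le\|z\|$. The right-hand side shows that $T=2\int_0^\infty Q_{p(t)}\,dt$ with $p(t)=\sum_i\sqrt{\xi_i}\exp(-t\xi_i)c_i$, so $T\mathcal K\subseteq\mathcal K$. Applying $T$ to (3), we get $y:=\tau\mu e-Q_{x^{1/2}}s\preceq Tz$. Hence
$$\|y^+\|^2=\langle y,y^+\rangle\le\langle Tz,y^+\rangle\le\gamma\tau\mu\,\|y^+\|. \qquad\square$$

### 3.2 The search directions and the algorithm

Let $x,s\in\operatorname{int}\mathcal K$. The commutative class $\mathcal C(x,s)$ consists of the invertible $p$ for which $\tilde x=Q_px$ and $\tilde s=Q_p^{-1}s$ have a common Jordan frame. For such a $p$ put
$$\tilde{\mathcal M}=\mathcal MQ_p^{-1},\qquad\tilde{\mathcal N}=\mathcal NQ_p,\qquad w=\tilde x\circ\tilde s,\qquad G=L_{\tilde s}^{-1}L_{\tilde x}.$$
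By (F2), $w=Q_{\tilde x^{1/2}}\tilde s$, and $L_{\tilde x}$, $L_{\tilde s}$, $G$ are commuting positive definite operators. The scaled search directions solve systems of the form
$$\tilde{\mathcal M}\Delta x+\tilde{\mathcal N}\Delta s=R,\qquad\tilde s\circ\Delta x+\tilde x\circ\Delta s=h. \tag{4}$$
In the variables $u=G^{-1/2}\Delta x$ and $v=G^{1/2}\Delta s$, the second equation becomes
$$u+v=a:=(L_{\tilde x}L_{\tilde s})^{-1/2}h. \tag{5}$$

**Lemma 3.2** (cf. Lemma 3.4 in [10]). *If $\tilde{\mathcal M}G^{1/2}U+\tilde{\mathcal N}G^{-1/2}V=0$, then*
$$\|U\|^2+\|V\|^2\le(1+2\kappa)\|U+V\|^2.$$
*In particular, (4) has exactly one solution.*

*Proof.* By (F1), the pair $(Q_p^{-1}G^{1/2}U,\ Q_pG^{-1/2}V)$ has the same blockwise inner products as $(U,V)$. Since $4\langle U^{(\nu)},V^{(\nu)}\rangle\le\|(U+V)^{(\nu)}\|^2$, property (2) gives $\langle U,V\rangle\ge-\kappa\|U+V\|^2$. This is the asserted inequality. By (5), it shows that the square system (4) has only the zero solution when $R=h=0$. $\square$

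For $\sigma\in\{0,\tau\}$, define two directions:

- $\Delta_-$ solves (4) with $R=b-\mathcal Mx-\mathcal Ns$ and $h=(\sigma\mu e-w)^-$;
- $\Delta_+$ solves (4) with $R=0$ and $h=(\sigma\mu e-w)^+$.

A step with lengths $(\alpha_1,\alpha_2)$ adds $\alpha_1\Delta_-+\alpha_2\Delta_+$ to $(\tilde x,\tilde s)$ and then undoes the scaling. It multiplies the residual $b-\mathcal Mx-\mathcal Ns$ by $1-\alpha_1$. For $\sigma=0$ we have $\Delta_+=0$, so there is only one step length.

The algorithm is shown in Figure 1. Each step uses some $p\in\mathcal C(x,s)$ at the point $(x,s)$ from which it starts, and $\mu$ and $\mu_{\rm new}$ denote the values before and after that step. Without Step 3′, this is the algorithm of [1].

> **Input:** $\varepsilon\in(0,1)$, the parameters $\tau,\beta$, and $(x^0,s^0)\in N(\tau,\beta)$. Put $k=0$ and $\phi^0=1$.
>
> **Step 1.** Stop if $\mu^k\le\varepsilon\mu^0$.
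>
> **Step 2 (predictor).** From $(x^k,s^k)$, with $\sigma=0$, take the largest step $\alpha\in(0,1]$ such that
> $$\text{the new point is in }N(\tau,2\beta),\qquad\mu_{\rm new}\le\big(1-\tfrac25\alpha\big)\mu. \tag{6}$$
>
> **Step 3 (corrector).** From the point reached, with $\sigma=\tau$, take the largest step $(\alpha_1,\alpha_2)\in(0,1]^2$ such that
> $$\text{the new point is in }N(\tau,\beta),\qquad(1-\alpha_1)\phi^k\mu^0\le\mu_{\rm new}\le\big(1-\tfrac13\alpha_1\big)\mu. \tag{7}$$
>
> **Step 3′ (safeguard).** If Step 3 finds no such pair, return to $(x^k,s^k)$ and carry out Step 3 from there.
>
> **Step 4.** Call the new point $(x^{k+1},s^{k+1})$, put $\phi^{k+1}=(1-\alpha_1)\phi^k$, increase $k$ by one and go to Step 1.

Figure 1: The safeguarded algorithm

**Remark 3.1.** (i) A largest step need not exist. We require only that $\alpha$ in Step 2, and $\alpha_1$ in Step 3′, be at least half the supremum of their admissible values. In Step 3 any admissible pair will do.

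(ii) The stopping test is the relative one used in Section 6 of [1]. For the test $\langle x^k,s^k\rangle\le\varepsilon$, replace $\varepsilon$ by $\varepsilon/\langle x^0,s^0\rangle$.

(iii) As in [1], $\phi$ records only the corrector steps. Everything below remains valid if each retained predictor step also multiplies $\phi$ by $1-\alpha$.

Except in Section 6.1, we assume that for some $\rho>0$, some constant $\Psi>0$ and some solution $(x^*,s^*)$ of (1),
$$x^0=s^0=\rho e,\qquad x^*\preceq\Psi\rho e,\qquad s^*\preceq\Psi\rho e. \tag{8}$$
This is part of the assumptions of [1]. We let $l$ be an upper bound on $\lambda_{\max}(G)/\lambda_{\min}(G)$ at the iterates $(x^k,s^k)$.

The following example explains why Step 3′ is present. It is not used in the proof.

**Example 3.1.** Take $\mathcal K=\mathbb R^2_+$, $\mathcal M=I$, $\mathcal N=-I$, $b=(1.8,\,1.78)$, $x^0=s^0=e$ and $\beta<\frac12$. Here the scaling has no effect and $\kappa=0$. The problem is strictly feasible, and (8) holds with $\Psi=1.8$. The least-norm solution $(b/2,-b/2)$ of the linear equation has entries in $(-1,1)$, as [1] also requires.

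The first predictor direction is $\Delta x=(0.4,\,0.39)$, $\Delta s=(-1.4,\,-1.39)$. The step $0.7$ satisfies (6), and steps near or beyond $5/7$ do not. So the largest step $\alpha$ lies in $[0.7,\,5/7)$. At the point reached,
$$x_is_i=1-\alpha-\tfrac14\alpha^2(b_i^2-1),\qquad\mu<0.03,\qquad x_2s_2>\mu .$$
Under either convention for $\phi$ we have $\phi>2/7$, so (7) forces $\alpha_1>0.89$.

The second coordinates of $\Delta_+$ vanish, and those of $\Delta_-$ satisfy
$$\Delta x_2-\Delta s_2=1.78(1-\alpha)>0.5,\qquad s_2\Delta x_2+x_2\Delta s_2\le-\tfrac78x_2s_2 .$$
Since $x_2\ge1.273$ and $x_2+s_2=2-\alpha\le1.3$, it follows that
$$\Delta s_2\le-s_2\,\frac{0.5+\frac78x_2}{x_2+s_2}<-1.2\,s_2 .$$
Thus $s_2+\alpha_1\Delta s_2<0$, and Step 3 has no admissible pair.

## 4 The Corrector Step

In this section and the next, $(x,s)$ is a point such that, for some numbers $0\le\theta\le\phi\le1$,
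$$(x,s)\in N(\tau,\beta),\qquad\mu\ge\phi\mu^0,\qquad b-\mathcal Mx-\mathcal Ns=\theta\,(b-\mathcal Mx^0-\mathcal Ns^0). \tag{9}$$
We fix $p\in\mathcal C(x,s)$ with $\lambda_{\max}(G)/\lambda_{\min}(G)\le l$, and we put $g=(\tau\mu e-w)^+$ and $\lambda=\tau\mu/2$. Then
$$\|g\|\le\beta\tau\mu,\qquad w\succeq\tau\mu e-g\succeq\lambda e. \tag{10}$$

The predictor direction and the corrector direction $\Delta_-+(1+\sqrt r)\Delta_+$ both solve (4) with $R=b-\mathcal Mx-\mathcal Ns$. Their right-hand sides $h$ are, respectively,
$$h_{\rm pre}=-w,\qquad h_{\rm cor}=\tau\mu e-w+\sqrt r\,g .$$
In either case, with $q=\Delta x\circ\Delta s$, a step of length $\alpha$ gives
$$w(\alpha):=(\tilde x+\alpha\Delta x)\circ(\tilde s+\alpha\Delta s)=w+\alpha h+\alpha^2q,\qquad\mu(\alpha)=\frac{\operatorname{tr}w(\alpha)}r. \tag{11}$$
It therefore suffices to bound $q$. Let
$$C=49\,\tau^{-1}(1+\Psi)^4(1+4\kappa)^3r^2\sqrt l .$$

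**Lemma 4.1.** *For $h=h_{\rm pre}$ and for $h=h_{\rm cor}$, we have $\|q\|\le C\mu$ and $\operatorname{tr}q\le r\mu/2$.*

*Proof.* We first bound the element $a$ in (5). Let $w_i,g_i,h_i$ be the coordinates of $w,g,h$ in the common frame of $\tilde x$ and $\tilde s$. For each $i$, either $|h_i|\le w_i$ or $h_i=(1+\sqrt r)g_i$. So (10) gives
$$\|a\|^2=\sum_i\frac{h_i^2}{w_i}\le r\mu+\frac{4r\|g\|^2}{\lambda}\le2r\mu .$$
In particular, $\operatorname{tr}q=\langle u,v\rangle\le\frac14\|a\|^2\le r\mu/2$.

Next we bound the size of $(x,s)$. Put $\hat x=\theta x^0+(1-\theta)x^*$ and $\hat s=\theta s^0+(1-\theta)s^*$. By (9), property (2) applies to $(x-\hat x,\,s-\hat s)$. The $\nu$-th inner product of this pair is at most the nonnegative number $\langle x^{(\nu)},s^{(\nu)}\rangle+\langle\hat x^{(\nu)},\hat s^{(\nu)}\rangle$. Moreover, (8) and (9) give $\langle\hat x,\hat s\rangle\le(1+2\Psi)\theta r\rho^2\le(1+2\Psi)r\mu$. Hence
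$$\theta\rho\operatorname{tr}(x+s)\le\langle x,\hat s\rangle+\langle\hat x,s\rangle\le(1+4\kappa)\big(\langle x,s\rangle+\langle\hat x,\hat s\rangle\big)\le2(1+\Psi)(1+4\kappa)r\mu. \tag{12}$$

Now we bound the contribution of the residual. Let $\xi_i$ and $\zeta_i$ be the eigenvalues of $\tilde x$ and $\tilde s$ in their common frame. Since $\zeta_i\ge\lambda/\xi_i$, the eigenvalue $(\xi_i+\xi_j)/(\zeta_i+\zeta_j)$ of $G$ on $\mathcal J_{ij}$ is at most $\xi_i\xi_j/\lambda$. So for $y\in\mathcal K$ and $\tilde y=Q_p^{-1}y$,
$$\sqrt\lambda\,\|G^{1/2}\tilde y\|\le\|Q_{\tilde x^{1/2}}\tilde y\|\le\operatorname{tr}\big(Q_{\tilde x^{1/2}}\tilde y\big)=\langle x,y\rangle .$$
Symmetrically, $\sqrt\lambda\,\|G^{-1/2}Q_py\|\le\langle s,y\rangle$. Put
$$\bar u=\theta G^{-1/2}Q_p(x^0-x^*),\qquad\bar v=\theta G^{1/2}Q_p^{-1}(s^0-s^*).$$
Applying the two inequalities to $x^0,x^*,s^0,s^*$ separately, and then using (8) and (12), we obtain
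$$\eta:=\|\bar u\|+\|\bar v\|\le\frac{(1+\Psi)\theta\rho\operatorname{tr}(x+s)}{\sqrt\lambda}\le3(1+\Psi)^2(1+4\kappa)\,r\sqrt{\mu/\tau}.$$

Finally, by (9), Lemma 3.2 applies to $(U,V)=(u+\bar u,\,v+\bar v)$, and $\|U+V\|\le\|a\|+\eta$. So $\|u\|$ and $\|v\|$ are both at most $\sqrt{1+2\kappa}\,(\|a\|+2\eta)$. Therefore
$$\|q\|\le\|G^{1/2}u\|\,\|G^{-1/2}v\|\le\sqrt l\,(1+2\kappa)\big(\|a\|+2\eta\big)^2. \tag{13}$$
Since $\|a\|\le r\sqrt{\mu/\tau}$, the right-hand side is at most $C\mu$. $\square$

The remaining arguments use only the conclusion of Lemma 4.1 and the inequality $C\ge r$.

**Lemma 4.2.** *Let $\alpha_{\rm cor}=\beta\tau\sqrt r/C$. The corrector step from $(x,s)$ with lengths $\big(\alpha_{\rm cor},(1+\sqrt r)\alpha_{\rm cor}\big)$ is admissible: both lengths lie in $(0,1]$, and (7) holds with $\phi^k=\phi$.*

*Proof.* Let $0\le\alpha\le\alpha_{\rm cor}$ and $\alpha_2=(1+\sqrt r)\alpha$. Then $\alpha_2\le2\beta\tau r/C\le1$. Both $\sqrt r\,g$ and $\alpha q$ have norm at most $\sqrt r\,\beta\tau\mu$, so $|\operatorname{tr}(\sqrt r\,g+\alpha q)|\le r\tau\mu$. By (11),
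$$\mu(\alpha)=(1-\alpha)\mu+\alpha\Big(\tau\mu+\frac{\operatorname{tr}(\sqrt r\,g+\alpha q)}r\Big),$$
and the term in parentheses lies in $[0,2\tau\mu]$. Thus
$$(1-\alpha)\mu\le\mu(\alpha)\le\big(1-\tfrac34\alpha\big)\mu .$$
Since $\mu\ge\phi\mu^0$, this gives both inequalities in (7).

Put $z=(1-\alpha_2)g-\alpha^2q$. By (10) and (11), $w(\alpha)\succeq\tau\mu e-z\succeq\tau\mu(\alpha)e-z$. Also,
$$\|z\|\le(1-\alpha_2)\beta\tau\mu+\alpha\sqrt r\,\beta\tau\mu=(1-\alpha)\beta\tau\mu\le\beta\tau\mu(\alpha).$$
Lemma 3.1 and scaling invariance place the new point in $N(\tau,\beta)$. $\square$

## 5 The Predictor Step

**Lemma 5.1.** *The predictor step from $(x,s)$ with length $\alpha_{\rm pre}=\frac12\sqrt{\beta\tau/C}$ satisfies (6).*

*Proof.* Let $0\le\alpha\le\alpha_{\rm pre}$. Then $\alpha\le\frac18$ and $\alpha^2\|q\|\le\frac14\beta\tau\mu\le\frac1{64}\mu$. By (11), $\mu(\alpha)=(1-\alpha)\mu+\alpha^2\operatorname{tr}(q)/r$. Together with $\operatorname{tr}q\le r\mu/2$, this gives
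$$\tfrac45\mu\le\mu(\alpha)\le\big(1-\tfrac12\alpha\big)\mu .$$
Put $z=(1-\alpha)g+\alpha^2\big(\tau\frac{\operatorname{tr}q}re-q\big)$. By (10) and (11), $w(\alpha)\succeq\tau\mu(\alpha)e-z$. Also,
$$\|z\|\le\beta\tau\mu+(1+\tau)\alpha^2\|q\|\le\tfrac43\beta\tau\mu\le\tfrac53\beta\tau\mu(\alpha).$$
Since $\frac53\beta<1$, Lemma 3.1 and scaling invariance place the new point in $N(\tau,\frac53\beta)\subseteq N(\tau,2\beta)$. $\square$

## 6 Iteration Complexity

**Theorem 6.1.** *Suppose that (2) and (8) hold, that $0<\tau\le\frac18$ and $0<\beta\le\frac12$, and that $l$ bounds the condition number of $G$ at the iterates. Then the algorithm of Figure 1 is well defined and stops after*
$$O\big((1+4\kappa)^3r^{3/2}\sqrt l\,\log\varepsilon^{-1}\big)$$
*iterations. At termination, both $\mu$ and the norm of the residual are at most $\varepsilon$ times their initial values. The number of iterations that do not use Step 3′ is*
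$$O\big((1+4\kappa)^{3/2}r\,l^{1/4}\log\varepsilon^{-1}\big),$$
*and this also bounds the length of every run of the algorithm without Step 3′. The implied constants depend only on $\beta$, $\tau$ and $\Psi$.*

*Proof.* The starting point satisfies (9) with $\theta=\phi=1$. Suppose that $(x^k,s^k)$ satisfies (9) with $\phi=\phi^k$. By Lemma 5.1, Step 2 can be carried out, and $\alpha\ge\alpha_{\rm pre}/2$. If Step 3 succeeds, then (6) and (7) give
$$\mu^{k+1}\le\big(1-\tfrac15\alpha_{\rm pre}\big)\mu^k .$$
Otherwise, by Lemma 4.2, Step 3′ can be carried out with $\alpha_1\ge\alpha_{\rm cor}/2$, and (7) gives
$$\mu^{k+1}\le\big(1-\tfrac16\alpha_{\rm cor}\big)\mu^k .$$
In both cases the new point passes the tests (7). Also, $\phi$ is multiplied by $1-\alpha_1$, while $\theta$ is multiplied by a factor in $[0,1-\alpha_1]$. So (9) holds at $(x^{k+1},s^{k+1})$.

It follows that the numbers of iterations of the two kinds are at most
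$$\Big\lceil10\sqrt{\frac C{\beta\tau}}\,\log\varepsilon^{-1}\Big\rceil\qquad\text{and}\qquad\Big\lceil\frac{6C}{\beta\tau\sqrt r}\,\log\varepsilon^{-1}\Big\rceil, \tag{14}$$
respectively. Since $\sqrt C\le C/\sqrt r$, inserting the value of $C$ gives both bounds. At termination, $\theta\le\phi\le\mu/\mu^0\le\varepsilon$ by (9). $\square$

For the Nesterov-Todd (NT) scaling we have $\tilde x=\tilde s$, so $l=1$. For the $xs$ and $sx$ scalings, $p=s^{1/2}$ and $p=x^{-1/2}$, we have $G=L_w$ and $G=L_w^{-1}$, respectively. Since $\lambda e\preceq w\preceq r\mu e$, we may then take $l=2r/\tau$.

**Corollary 6.1.** *Under the assumptions of Theorem 6.1, the algorithm of Figure 1 takes $O\big((1+4\kappa)^3r^{3/2}\log\varepsilon^{-1}\big)$ iterations with the NT direction, and $O\big((1+4\kappa)^3r^2\log\varepsilon^{-1}\big)$ iterations with the $xs$ and $sx$ directions.*

**Remark 6.1.** In [1], $\rho$ is also chosen to dominate a solution $(u^0,v^0)$ of $\mathcal Mu+\mathcal Nv=b$. We have not needed this. If the eigenvalues of $u^0$ and $v^0$ lie in $[-\rho,\rho]$, that pair can replace $(x^*,s^*)$ in the definition of $\bar u$ and $\bar v$. The factor $(1+\Psi)^4$ in $C$ then becomes $4(1+\Psi)^2$, which matches the dependence on $\Psi$ in [1].

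### 6.1 Feasible starting points

Replace (8) by the assumption that $(x^0,s^0)\in N(\tau,\beta)$ satisfies $\mathcal Mx^0+\mathcal Ns^0=b$. Then (9) holds with $\theta=0$ throughout. In the proof of Lemma 4.1 we may take $\bar u=\bar v=0$ and omit (12). By (13), the lemma then holds with $C=2(1+2\kappa)r\sqrt l\ge r$. The rest of the argument is unchanged, and (14) gives the following result.

**Corollary 6.2.** *Suppose that (2) holds. From a feasible starting point in $N(\tau,\beta)$, the algorithm of Figure 1 stops after $O\big((1+2\kappa)\sqrt{rl}\,\log\varepsilon^{-1}\big)$ iterations. This is $O\big((1+2\kappa)\sqrt r\log\varepsilon^{-1}\big)$ for the NT direction and $O\big((1+2\kappa)r\log\varepsilon^{-1}\big)$ for the $xs$ and $sx$ directions.*

## 7 Conclusion

The iteration bounds of [1], for the whole commutative class and for both kinds of starting point, follow from one estimate of the second-order term and one test for the neighborhood. Because the original corrector can fail, a guarantee of reaching the required precision needs some modification of the algorithm, and discarding the predictor step in that event is enough. Under (8), runs in which the corrector never fails satisfy a bound with smaller exponents of $r$, $1+4\kappa$ and $l$.
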